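# The Universal Variance Reduction of Quantile Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much noise quantile temporal-difference learning (QTD) removes from its updates by bootstrapping from a distribution rather than from a value. For large numbers of quantiles we give an exact answer. Up to closure, the update noises that occur in Markov reward processes with discount factor $\gamma$ are those of channels carrying at most $\log(1/\gamma)$ nats about a uniform random variable. Distributional bootstrapping therefore multiplies the variance of the value update by at most $\log(1/\gamma^2)$, and the sharp factor is given by a distortion-rate function. We also find the worst-case order of the variance for finitely many quantiles, and show that the limiting signal-to-noise ratio of QTD is never below $0.64$ times that of classical TD learning.

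## 1 Introduction

Distributional reinforcement learning algorithms predict the law of the random return (Bellemare et al., 2023), but are often used only for the value estimate that this prediction implies. Rowland et al. (2023) found that one such algorithm, quantile temporal-difference learning (QTD; Dabney et al., 2018), can estimate values more accurately than classical TD learning in tabular environments. To locate the cause, they introduced an ablation, pseudo-quantile TD (PQTD), which keeps the quantile update but bootstraps from the value at the next state. With $\gamma=0.9$, they observed that the updates of PQTD often have several times the variance of those of QTD, and suggested that learning the full return distribution reduces variance. Their bound on the update variance is $\mathcal O(1)$, which does not separate the two algorithms.

In this paper we ask whether this reduction occurs in every environment, and how large it must be. A central limit argument predicts a reduction when rewards are light-tailed and the chain mixes quickly. It says nothing about slow mixing, infinite variance or singular return distributions. We find that none of these can prevent the reduction. With many quantiles and $\gamma=0.9$, the on-policy variance of the QTD value update is always at least $4.7$ times smaller than $1/12$, the variance of PQTD. Some environments have a factor below $5.3$.

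This follows from a characterisation of all the noise processes that QTD can exhibit at convergence, in which the discount factor acts as a channel capacity. We complement it with a non-asymptotic inequality that holds for any number of quantiles, any parameters and any sampling distribution, and whose order is optimal in the worst case.

We then ask what the reduction is worth, since distributional bootstrapping also weakens the expected update. The reduction in noise always compensates for this up to a small constant. At $\gamma=0.9$, the signal-to-noise ratio of QTD is at least $0.779$ times that of TD in every environment, and the relative gain can be infinite. On the other hand, in the Gaussian environment singled out in the original ablation, a $5.5$-fold variance reduction over PQTD improves the signal-to-noise ratio by less than $5\%$.

## 2 Background

We work with a Markov reward process (MRP) with finite state space $\mathcal X$, discount factor $\gamma\in(0,1)$, and rewards of finite mean. The reward and the next state may be dependent. We write $H=1/(1-\gamma)$, and all logarithms are natural.

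Except in Theorem 4.1, the chain is irreducible, and $Y=(X,R,X')$ is a transition with $X$ drawn from the stationary distribution. The return along the trajectory that starts with $Y$ is $G=R+\gamma G'$. Given $X=x$, it has law $\eta^\pi(x)$, CDF $F_x$ and mean $V^\pi(x)$. A subscript $x$ on $\mathbb E$, $\mathbb P$ or $\operatorname{Var}$ denotes conditioning on $X=x$.

### 2.1 Temporal-difference learning

At its fixed point, the TD update direction has variance
$$\sigma_{\rm TD}^2=\mathbb E\big[(R+\gamma V^\pi(X')-V^\pi(X))^2\big]\in[0,\infty].$$
The centred return is the discounted sum of successive TD errors, which are uncorrelated. Hence, when $\sigma^2_{\rm TD}$ is finite (cf. Sobel, 1982),
$$\sigma^2_{\rm TD}=(1-\gamma^2)\,\mathbb E\operatorname{Var}(G\mid X).\tag{1}$$
We call the MRP *stochastic* if $\sigma^2_{\rm TD}>0$. Otherwise all returns are deterministic, and there is no noise to study.

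### 2.2 Quantile temporal-difference learning

QTD($m$) keeps estimates $\theta(x,i)$ for the levels $\tau_i=\frac{2i-1}{2m}$, $i=1,\dots,m$. On observing $Y$, it adds $\alpha\xi_i$ to $\theta(X,i)$, where $\alpha$ is the learning rate and
$$\xi_i=\tau_i-\frac1m\sum_{j=1}^m\mathbf 1\big[R+\gamma\theta(X',j)<\theta(X,i)\big].\tag{2}$$
The value estimate $\frac1m\sum_i\theta(X,i)$ thus moves by $\alpha\bar\xi$, where $\bar\xi=\frac1m\sum_i\xi_i$. We study the variance of the value update and the average variance of the quantile updates:
$$v(\theta)=\mathbb E\operatorname{Var}(\bar\xi\mid X),\qquad v_{\rm q}(\theta)=\frac1m\sum_{i=1}^m\mathbb E\operatorname{Var}(\xi_i\mid X).$$
These satisfy $v\le v_{\rm q}\le1/4$.

Let $\eta_\theta(x)=\frac1m\sum_i\delta_{\theta(x,i)}$. The distributional Bellman operator $\mathcal T$ maps a family of laws $\eta$ to the laws of $R+\gamma Z$ given $X=x$, where $Z\sim\eta(X')$ given $Y$. We write $\nu_x=(\mathcal T\eta_\theta)(x)$, and call $\theta$ a *fixed point* if
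$$\nu_x\big((-\infty,\theta(x,i))\big)\le\tau_i\le\nu_x\big((-\infty,\theta(x,i)]\big)\quad\text{for all }x,i.$$
Fixed points exist, and QTD converges to the set of them under suitable learning rates (Rowland et al., 2024). Our results apply to every fixed point.

### 2.3 Pseudo-quantile temporal-difference learning

PQTD replaces each $\theta(X',j)$ in Equation (2) by the value estimate at $X'$, so that there is a single target. Suppose the rewards are atomless. At a fixed point of PQTD, this target falls below $\theta(x,i)$ with probability $\tau_i$. Then $\xi_i$ has variance $\tau_i(1-\tau_i)$. Also, $\bar\xi+\frac12$ equals $k/m$ with probability $1/m$ for $0<k<m$, and with probability $1/(2m)$ for $k\in\{0,m\}$. So in every such MRP,
$$v^{\rm PQTD}=\frac1{12}+\frac1{6m^2}.\tag{3}$$
Quantile regression on complete Monte Carlo returns has the same variance.

## 3 The noise in quantile temporal-difference updates

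In a stochastic MRP every $F_x$ is continuous (Lemma A.2). The *rank* of the return, $U=F_X(G)$, is therefore uniform on $[0,1]$ and independent of $X$. What the first transition reveals about the rank is described by the random CDF
$$\Psi(\tau)=\mathbb P(U\le\tau\mid Y),\qquad\tau\in[0,1],$$
which we call the *rank posterior*. It determines the noise of QTD. All proofs are in Appendix B.

**Proposition 3.1.** *In a stochastic MRP, let $\theta_m$ be a fixed point of QTD($m$) for each $m$. As $m\to\infty$, the updates at $\theta_m$ satisfy*
$$\max_i\big|\xi_i-(\tau_i-\Psi(\tau_i))\big|\to0\quad\text{almost surely}.$$
*In particular, $v(\theta_m)\to v_\infty:=\operatorname{Var}(\mathbb E[U\mid Y])$.*

Which rank posteriors can occur? Write $\mathrm{KL}(\Psi)$ for the Kullback–Leibler divergence of the law with CDF $\Psi$ from the uniform law. Let $\mathcal C_\gamma$ be the class of random CDFs on $[0,1]$ such that
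$$\mathbb E\,\Psi(\tau)=\tau\ \text{ for all }\tau,\qquad\mathbb E\,\mathrm{KL}(\Psi)\le\log(1/\gamma).$$
These are the posteriors of a uniform variable after an observation that carries at most $\log(1/\gamma)$ nats about it.

**Theorem 3.2.** *Fix $\gamma\in(0,1)$.*

1. *The rank posterior of every stochastic MRP belongs to $\mathcal C_\gamma$. If the return distributions have bounded densities, then $\mathbb E\,\mathrm{KL}(\Psi)=\log(1/\gamma)$.*
2. *For every $\Psi^\circ\in\mathcal C_\gamma$ and $\epsilon>0$, there is a finite irreducible MRP with bounded, atomless rewards whose rank posterior $\Psi$ can be coupled with $\Psi^\circ$ so that $\mathbb E\|\Psi-\Psi^\circ\|_\infty\le\epsilon$.*

Worst-case questions about the noise of QTD thus become rate-distortion problems. The distortion-rate function of a uniform variable $U$ on $[0,1]$ is
$$D(r)=\inf\big\{\mathbb E(U-\hat U)^2:\ I(U;\hat U)\le r\big\},$$
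where $I$ denotes mutual information.

**Corollary 3.3.** *The supremum of $v_\infty$ over stochastic MRPs with discount factor $\gamma$ is*
$$v^*(\gamma)=\tfrac1{12}-D\big(\log(1/\gamma)\big),$$
*and*
$$1-\gamma^2<12\,v^*(\gamma)\le\min\Big\{\log\frac1{\gamma^2},\ 1-\frac{6\gamma^2}{\pi e}\Big\}.\tag{4}$$
*The individual quantile updates satisfy $\lim_m\mathbb E\max_i\xi_i^2\le\frac12\log(1/\gamma)$. For $\tau\in(0,1)$, the limiting variance $\operatorname{Var}\Psi(\tau)$ can be arbitrarily close to $\tau(1-\tau)$ if and only if $\gamma\le\tau^\tau(1-\tau)^{1-\tau}$.*

By Equation (3), $12v^*(\gamma)$ is the exact worst-case ratio of the limiting variances of QTD and PQTD over MRPs with atomless rewards. It lies in $(0.190,0.211)$ for $\gamma=0.9$, and in $(0.0199,0.0202)$ for $\gamma=0.99$.

> *With enough quantiles, distributional bootstrapping divides the on-policy variance of the value update by at least $1/\log(1/\gamma^2)\approx H/2$, whatever the mixing time and the reward tails.*

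**Remark 3.4.** Part 1 of Theorem 3.2 has a simple explanation. Before the transition, the return has law $\eta^\pi(X)$. Afterwards, its law is a translate of $\eta^\pi(X')$ scaled by $\gamma$. Since $X$ and $X'$ have the same distribution, the average entropy falls by $\log(1/\gamma)$. The average over states is essential, since a single state with a very noisy reward can have variance close to $1/12$.

For part 2, we build an environment that transmits the rank of its own return, one transition at a time, using a feedback code. Equation (1) might suggest that the worst-case factor is $1-\gamma^2$. The strict inequality in (4) shows that this is false for every $\gamma$, although it is correct to first order as $\gamma\to1$.

## 4 Further theoretical analysis

Section 3 takes $m\to\infty$ in a fixed environment, and considers noise alone. We now treat finite $m$, and then the expected update.

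### 4.1 Finite numbers of quantiles

For finite $m$ the predicted distributions are discrete, and the entropy argument does not apply. We replace entropy with a convex functional that is stable in the Kolmogorov distance $d_{\rm K}$, the uniform distance between CDFs.

Define the Bellman residuals $\varepsilon_x=d_{\rm K}(\eta_\theta(x),\nu_x)$ and $\varepsilon=\mathbb E\,\varepsilon_X$. By Lemma A.1, $\varepsilon_x\le\frac1{2m}$ at a fixed point, and in general
$$\varepsilon_x\le\frac1{2m}+\max_i|\mathbb E_x\xi_i|.\tag{5}$$

**Theorem 4.1.** *Consider any MRP, any $\theta$, and any distribution for $X$. Let $\beta$ be the total variation distance between the laws of $X$ and $X'$. Let $W\ge d>0$ and $\kappa\in(0,1]$ be such that, at each state that $X$ can take:*

- *the $m$ estimates lie in an interval of length $W$;*
- *no interval $(z,z+d]$ contains more than $\kappa m$ of them.*

*Then*
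$$v(\theta)\le v_{\rm q}(\theta)\le\frac32\log\frac1\gamma+(20\varepsilon+2\beta)\log\frac{4W}{\kappa d}+3\kappa.$$

There is no condition on the rewards, and the quantiles may cross. With Inequality (5), the theorem bounds the variance of the update in terms of the size of the expected update, at any stage of learning. Stationary sampling has $\beta=0$. On-policy sampling from episodes of mean length $T$ has $\beta=1/T$.

The logarithm of the dynamic range $W/d$ cannot be removed. Let $\mathcal M_L$ be the class of irreducible MRPs with rewards in $[0,1]$ whose densities, given $(X,X')$, are at most $L$.

**Corollary 4.2.** *At every fixed point of every MRP in $\mathcal M_L$,*
$$v_{\rm q}\le\frac32\log\frac1\gamma+\frac{13}m\log(4m^2LH).$$
*If $L\ge(9mH)^2$, the suprema of $v$ and $v_{\rm q}$ over these fixed points are both within universal constant factors of*
$$\min\Big\{1,\ (1-\gamma)+\frac{\log L}m\Big\}.$$

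In this range, order $H\log L$ quantiles are necessary and sufficient to guarantee a variance of order $1/H$. In particular, no fixed $m$ guarantees more than a constant-factor reduction over all environments. We have not optimised the constants in these two results, and they are too large to be informative at values such as $m=128$.

### 4.2 Expected updates and efficiency

Variance can always be lowered by lowering the learning rate, so it must be weighed against the expected update. Suppose that every prediction at a fixed point is raised by $Hs$. This lowers every TD error by $s$, and the expected TD update direction becomes $-s$. The corresponding response of QTD is its *gain*,
$$g=\lim_{s\downarrow0}\ \lim_{m\to\infty}\ -\frac1s\,\mathbb E\big[\bar\xi\text{ at }\theta_m+Hs\big].$$
When $g$ is finite, QTD with learning rate $\alpha/g$ has the same average first-order response to this error as TD with learning rate $\alpha$. The ratio of the noise variances at these matched learning rates is
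$$\mathrm{Eff}=\frac{g^2\sigma_{\rm TD}^2}{v_\infty}\in(0,\infty].$$
This is the signal-to-noise ratio of QTD divided by that of TD. For one state and $\gamma=0$, it is the Pitman efficiency of the Mann–Whitney test relative to the $t$-test. Hodges and Lehmann (1956) showed that this classical efficiency is at least $108/125=0.864$. Corollary 3.3 extends their theorem to temporal-difference learning.

**Theorem 4.3.** *In every stochastic MRP, the gain exists in $(0,\infty]$, and*
$$\mathrm{Eff}\ \ge\ \frac{108}{125}\cdot\frac{1-\gamma^2}{12\,v^*(\gamma)}.$$
*The right-hand side exceeds $0.64$ for all $\gamma$, exceeds $0.779$ for $\gamma\ge0.9$, and tends to $108/125$ as $\gamma\to0$ and as $\gamma\to1$. If some reward has infinite variance, then $\mathrm{Eff}=\infty$.*

With only an $\mathcal O(1)$ bound on the variance, the same argument gives a guarantee that vanishes like $1-\gamma$.

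### 4.3 The ablation revisited

Rowland et al. (2023) base their discussion of PQTD on a deterministic cycle with Gaussian rewards. There, all of these quantities are explicit.

**Proposition 4.4.** *Consider a deterministic cycle with Gaussian rewards of common variance $\sigma^2$, and let $\rho=1-\gamma^2$. For QTD,*
$$v_\infty=\frac{\arcsin(\rho/2)}{2\pi},\qquad\mathrm{Eff}=\frac{\rho/2}{\arcsin(\rho/2)}.$$
*The corresponding quantities for PQTD are $1/12$ and $3/\pi$.*

| | Variance, general MRP | Variance, Gaussian cycle | Efficiency, Gaussian cycle |
|---|---|---|---|
| TD | $\sigma^2_{\rm TD}\le\infty$ | $\sigma^2$ | $1$ |
| PQTD | $1/12$ (atomless rewards) | $0.0833$ | $0.955$ |
| QTD | $\le v^*(\gamma)\le\frac16\log(1/\gamma)$ | $0.0151$ | $0.998$ |

*Table 1: Value updates at convergence as $m\to\infty$. The last two columns use $\gamma=0.9$.*

The variance ratio is $5.5$, which agrees with the reported observation. The efficiencies differ by only $4.6\%$. In this environment, almost all of the variance reduction goes to offsetting a weaker expected update.

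## 5 Related work

**Analysis of QTD.** The closest work is that of Rowland et al. (2023), who introduced PQTD and observed the effect studied here. Rowland et al. (2024) proved convergence of QTD. Cheng et al. (2026a) gave finite-sample bounds that exploit the smaller noise at extreme quantile levels, on the scale $\tau_i(1-\tau_i)$. Cheng et al. (2026b) obtained minimax rates in the sample size and $m$ with level-dependent learning rates. Cheng et al. (2026c) proved semiparametric efficiency of a model-based quantile estimator, and Cheng and Zhang (2026) proved central limit theorems for QTD. These works concern estimation error in a given environment. We know of no earlier bound on the update noise that holds in all environments and vanishes as $\gamma\to1$.

**Variance reduction by bootstrapping.** Identities such as Equation (1) go back to Sobel (1982), and underlie minimax bounds for value estimation (Azar et al., 2013). Pan and Schölkopf (2026) compare the variances of TD and Monte Carlo estimates. These arguments use linearity, which is lost on passing from returns to ranks.

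**Entropy and feedback communication.** Return distributions are self-similar. Lemma B.1 is a Markov version of the known inequality between entropy and Lyapunov exponent for such measures (see Feng and Hu, 2009); we include a short proof. Arumugam et al. (2021) use information about the return to study credit assignment. The code in the proof of Theorem 3.2 is posterior matching (Horstein, 1963; Shayevitz and Feder, 2011), whose connection with ergodicity is developed by Mesa et al. (2019). We force ergodicity with a splitting condition in the manner of Dubins and Freedman (1966). Our contribution is to identify the noise of QTD with a channel, and to realise every admissible channel approximately in a finite MRP.

**Other tools.** The proof of Theorem 4.1 writes an integral over the line as the integral of a Jacobian over a half-plane, a standard device in analysis (see, e.g., Brezis and Nguyen, 2011). The density inequality used for Theorem 4.3 is due to Hodges and Lehmann (1956).

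## 6 Conclusion

The variance reduction observed in QTD is a consequence of discounting. On average, one transition reveals at most $\log(1/\gamma)$ nats about the return, and with many quantiles this is the only constraint on the noise beyond its mean. This gives the exact worst-case variance, and an efficiency guarantee relative to TD that is uniform over environments and horizons.

Our results describe single updates, averaged over states. They do not bound the mean-squared error after a given number of updates, which also depends on how quickly extreme quantiles relax. Carrying the variance bound into such an analysis is a natural next step. We also do not know the sharp constant in Theorem 4.3 for any $\gamma\in(0,1)$.

# Appendices

- Appendix A collects three elementary facts about QTD and return distributions.
- Appendix B proves the results of Sections 3 and 4, in order. It uses standard facts about entropy and mutual information (Cover and Thomas, 2006).

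## A Further background on quantile temporal-difference learning

**Lemma A.1.** *Inequality (5) holds for every $\theta$, and $\varepsilon_x\le\frac1{2m}$ at a fixed point.*

*Proof.* Let $b=0$ at a fixed point, and $b=\max_i|\mathbb E_x\xi_i|$ otherwise. Note that $\mathbb E_x\xi_i=\tau_i-\nu_x((-\infty,\theta(x,i)))$. Fix $z$, and put $s=\nu_x((-\infty,z))$.

In both cases, $\theta(x,i)<z$ implies $\tau_i\le s+b$, which holds for at most a fraction $s+b+\frac1{2m}$ of the indices. Likewise $\theta(x,i)\ge z$ implies $\tau_i\ge s-b$, which holds for at most a fraction $1-s+b+\frac1{2m}$. Hence $|\eta_\theta(x)((-\infty,z))-s|\le b+\frac1{2m}$. ∎

**Lemma A.2.** *In a stochastic MRP, every $F_x$ is continuous.*

*Proof.* Let $a(x)$ be the largest mass that $\eta^\pi(x)$ gives to a point. We have
$$\eta^\pi(x)(\{z\})=\mathbb E_x\,\eta^\pi(X')(\{(z-R)/\gamma\}).$$
So $a(x)\le\mathbb E_x\,a(X')$, and $a$ is constant by irreducibility.

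Suppose $a>0$, and let $A(x)$ be the finite set of atoms of mass $a$. The same identity shows that $z\in A(x)$ implies $(z-R)/\gamma\in A(X')$ almost surely. Iterating along a trajectory gives $z=\sum_{t<k}\gamma^tR_t+\gamma^kz_k$ with $z_k\in A(X_k)$. The $z_k$ are bounded, so the return from $x$ equals $z$ almost surely. As this holds at every state, $\sigma^2_{\rm TD}=0$. ∎

**Lemma A.3.** *In a stochastic MRP, any fixed points $\theta_m$ satisfy*
$$e_m:=\max_xd_{\rm K}\big(\eta_{\theta_m}(x),\eta^\pi(x)\big)\to0.$$

*Proof.* The operator $\mathcal T$ is non-expansive in $\max_xd_{\rm K}$. By Lemma A.1,
$$\max_xd_{\rm K}\big(\eta_{\theta_m}(x),(\mathcal T^k\eta_{\theta_m})(x)\big)\le\frac k{2m}.\tag{6}$$
Let $q=2m(1+\max_x\mathbb E_x|R|)$, so that $\mathbb P_x(|R|>q)<\frac1{2m}$. The fixed-point condition gives $\|\theta_m\|_\infty\le q+\gamma\|\theta_m\|_\infty$, and hence $\|\theta_m\|_\infty=O(m)$.

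Take $k=\lceil\sqrt m\rceil$. Then $(\mathcal T^k\eta_{\theta_m})(x)$ is the law of $\sum_{t<k}\gamma^tR_t+O(m\gamma^k)$, which converges weakly to $\eta^\pi(x)$. Since $F_x$ is continuous, the convergence also holds in $d_{\rm K}$. Inequality (6) completes the proof. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

We first bound the information that one transition carries about the return.

**Lemma B.1.** *We have $I(G;Y\mid X)\le\log(1/\gamma)$, with equality if the return distributions have bounded densities.*

*Proof.* Let $Z$ be uniform on $[0,1]$ and independent of the trajectory. Write $h$ for differential entropy, and put $h_k=h(G+\gamma^kZ\mid X)$. The conditional densities here are at most $\gamma^{-k}$, and their first absolute moments are bounded uniformly in $k$. So each $h_k$ is finite, and $\sup_kh_k<\infty$.

We have $G+\gamma^{k+1}Z=R+\gamma(G'+\gamma^kZ)$. Given $Y$, the law of $G'$ is $\eta^\pi(X')$, and $X'$ has the same distribution as $X$. Therefore $h(G+\gamma^{k+1}Z\mid Y)=h_k+\log\gamma$, and
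$$I(G+\gamma^{k+1}Z;Y\mid X)=h_{k+1}-h_k+\log(1/\gamma).$$
Since $(h_k)$ is bounded above, $\liminf_k(h_{k+1}-h_k)\le0$.

The left-hand side is the expected divergence of the law of $G+\gamma^{k+1}Z$ given $Y$ from its law given $X$. These laws converge weakly to those of $G$. Joint lower semicontinuity of the divergence and Fatou's lemma give the inequality.

If the densities are bounded, then $h(G\mid X)$ is finite and $h(G\mid Y)=h(G\mid X)+\log\gamma$. This gives equality. ∎

*Proof of Proposition 3.1.* By Lemma B.1, the law of $G$ given $Y$ is almost surely absolutely continuous with respect to $\eta^\pi(X)$. By Lemma A.2, every level set of $F_X$ is $\eta^\pi(X)$-null. Thus, almost surely, $\Psi$ is continuous and
$$\Psi(F_X(z))=\mathbb P(G\le z\mid Y)=F_{X'}\big((z-R)/\gamma\big)\quad\text{for all }z.\tag{7}$$
By Equations (2) and (7), $\tau_i-\xi_i$ is within $e_m$ of $\Psi(F_X(\theta_m(X,i)))$. Also $d_{\rm K}(\nu_x,\eta^\pi(x))\le e_m$, so the fixed-point condition gives $|F_x(\theta_m(x,i))-\tau_i|\le e_m$. The first claim now follows from Lemma A.3 and the uniform continuity of $\Psi$.

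Averaging over $i$ gives
$$\bar\xi\to\int_0^1(\tau-\Psi(\tau))\,\mathrm d\tau=\mathbb E[U\mid Y]-\tfrac12 .$$
The limit has mean zero given $X$. Bounded convergence gives the second claim. ∎

### B.2 Proof of Theorem 3.2

For part 1, $\mathbb E\Psi(\tau)=\mathbb P(U\le\tau)=\tau$. Given $X$, the variables $U$ and $G$ determine each other almost surely, and $U$ is uniform. So $\mathbb E\,\mathrm{KL}(\Psi)=I(U;Y\mid X)=I(G;Y\mid X)$, and Lemma B.1 applies.

We prove part 2 in three steps, with a total error of $4\epsilon$. We may assume $\epsilon<1$.

**Step 1: a finite alphabet.** Since its divergence is almost surely finite, $\Psi^\circ$ is a random element of the separable space $C[0,1]$. Partition this space into finitely many Borel cells, one of probability at most $\epsilon$ and the rest of diameter at most $\epsilon$. Replace $\Psi^\circ$ by its conditional mean given its cell. This changes it by at most $2\epsilon$ in expected uniform norm and preserves its mean. By convexity, it does not increase the expected divergence.

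Choose $\zeta\in(0,\frac12)$ with $2\zeta\log2<\log(1/\gamma)$. With probability $\epsilon$, independently, replace the result by one of the CDFs
$$\min\{2u,1\},\qquad\max\{2u-1,0\},\qquad u,\tag{8}$$
chosen with probabilities $\zeta$, $\zeta$ and $1-2\zeta$. This costs a further $\epsilon$, and preserves the mean.

We now have a finite alphabet of letters $a$, with probabilities $p_a>0$, CDFs $\Psi_a$ and densities $\psi_a$. For suitable versions of the densities,
$$\sum_ap_a\psi_a\equiv1,\qquad r:=\sum_ap_a\int_0^1\psi_a\log\psi_a<\log(1/\gamma).$$
Each $\Psi_a$ is $\Lambda$-Lipschitz, where $\Lambda=\max_a1/p_a$.

**Step 2: posterior matching.** For a word $w=a_1\cdots a_t$, let $K_w=\Psi_{a_t}\circ\dots\circ\Psi_{a_1}$, with the identity for the empty word. Extend $K_w$ to a CDF on $\mathbb R$. Then
$$K_w=\sum_ap_aK_{wa}.\tag{9}$$
Let $\omega_w(s)=\sup_z\big(K_w(z+s)-K_w(z)\big)$ and $s_t=2H\gamma^t$. We claim that for independent letters $A_1,A_2,\ldots$ with law $p$,
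$$\mathbb E\,\omega_{A_{1:t}}(s_t)\to0\quad\text{as }t\to\infty.\tag{10}$$

To prove this, let $U_0$ be uniform on $[0,1]$. Given the past, draw $A_t=a$ with probability $p_a\psi_a(U_{t-1})$, and set $U_t=\Psi_{A_t}(U_{t-1})$.

Suppose $U_{t-1}$ is uniform and independent of $A_{1:t-1}$. Then $A_t$ has law $p$ and is independent of $A_{1:t-1}$. Given $A_{1:t}$, the variable $U_{t-1}$ has CDF $\Psi_{A_t}$, so $U_t$ is uniform and independent of $A_{1:t}$. By induction, the letters are i.i.d., and the Markov chain $(U_{t-1},A_t)_{t\ge1}$ is stationary.

By Bayes' rule, the density of $U_0$ given $A_{1:t}=w$ is
$$k_w(u)=\prod_{j=1}^t\psi_{a_j}\big(K_{a_1\cdots a_{j-1}}(u)\big).$$
By substitution and induction on $t$, the corresponding CDF is $K_w$.

Every $\Psi_a$ fixes $0$ and $1$. For every $u$, one of the first two maps in (8) sends $u$ into $\{0,1\}$. So for each $z$, the probability $\mathbb P(U_0\le z\mid A_{1:t})=K_{A_{1:t}}(z)$ is eventually $0$ or $1$, almost surely. It follows that $U_0$ is almost surely a function of $(A_1,A_2,\dots)$. By stationarity, $U_t$ is the same function of $(A_{t+1},A_{t+2},\dots)$. The chain is thus a factor of an i.i.d. sequence, and is ergodic.

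Each $\psi_a|\log\psi_a|$ is bounded, so Birkhoff's theorem gives
$$\frac1t\log k_{A_{1:t}}(U_0)=\frac1t\sum_{j=1}^t\log\psi_{A_j}(U_{j-1})\to r\quad\text{almost surely}.$$
Take $r'$ with $r<r'<\log(1/\gamma)$. Splitting the integral of $k_w$ over an interval according to whether $k_w\le e^{r't}$, we obtain
$$\mathbb E\,\omega_{A_{1:t}}(s_t)\le s_te^{r't}+\mathbb P\big(k_{A_{1:t}}(U_0)>e^{r't}\big)\to0.$$
This proves (10).

**Step 3: the environment.** Fix $N$. The states are the words of length at most $N$.

- A word $w$ of length less than $N$ moves to $wa$ with probability $p_a$, and makes no payment.
- A word $w$ of length $N$ moves to the empty word, and pays $\gamma^{-N}Z$ with $Z\sim K_w$.

Each reward is the payment plus an independent uniform variable on $[0,\gamma^N]$. This MRP is irreducible, with bounded, atomless rewards. In stationarity, the length of $X$ is uniform on $\{0,\dots,N\}$, and its letters are i.i.d. with law $p$.

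Let $X=w$ have length $t<N$, and let $X'=wa$. The first payment is made $N-t$ steps later, so
$$\gamma^tG=Z+Z',\qquad0\le Z'\le s_N,$$
where $Z'$ collects the later payments and the added noise. By Equation (9), $Z$ has CDF $K_w$ given $X$, and CDF $K_{wa}=\Psi_a\circ K_w$ given $Y$. Hence, for all $z$,
$$\big|F_w(\gamma^{-t}z)-K_w(z)\big|\le\omega_w(s_N),$$
$$\big|\mathbb P(G\le\gamma^{-t}z\mid Y)-\Psi_a(K_w(z))\big|\le\omega_{wa}(s_N)\le\Lambda\,\omega_w(s_N).$$
Since $F_w$ takes every value in $[0,1]$, Equation (7) gives
$$\|\Psi-\Psi_a\|_\infty\le2\Lambda\,\omega_w(s_N)\le2\Lambda\,\omega_w(s_t).$$

Let $A$ be the appended letter, or an independent letter with law $p$ if $X$ has length $N$. Then $\Psi_A$ has the law constructed in Step 1, and
$$\mathbb E\|\Psi-\Psi_A\|_\infty\le\frac1{N+1}\Big(1+2\Lambda\sum_{t<N}\mathbb E\,\omega_{A_{1:t}}(s_t)\Big).$$
By (10), this is at most $\epsilon$ for large $N$. Joining this coupling to that of Step 1 along the letter $A$ completes the proof. ∎

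### B.3 Proof of Corollary 3.3

**The supremum.** The map $\Psi\mapsto\big(\int_0^1(\tau-\Psi(\tau))\,\mathrm d\tau\big)^2$ is Lipschitz in the uniform norm. By Proposition 3.1 and Theorem 3.2, $v^*(\gamma)$ is the supremum of its expectation over $\mathcal C_\gamma$.

Given $\Psi\in\mathcal C_\gamma$, draw $U$ from $\Psi$, and let $\hat U=\mathbb E[U\mid\Psi]$. Then $U$ is uniform, and $I(U;\hat U)\le\mathbb E\,\mathrm{KL}(\Psi)$. The expectation in question is
$$\operatorname{Var}\hat U=\tfrac1{12}-\mathbb E(U-\hat U)^2\le\tfrac1{12}-D(\log(1/\gamma)).$$
Conversely, if $I(U;\hat U)\le\log(1/\gamma)$, then the conditional CDF of $U$ given $\hat U$ lies in $\mathcal C_\gamma$. Its mean has variance at least $\frac1{12}-\mathbb E(U-\hat U)^2$. This proves the formula for $v^*$.

**The upper bounds in (4).** For uniform $U$,
$$\mathbb E\,e^{\lambda(U-1/2)}=\frac{\sinh(\lambda/2)}{\lambda/2}\le e^{\lambda^2/24}.$$
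If $\Psi$ has mean $\frac12+t$, the Donsker–Varadhan inequality gives $\lambda t\le\mathrm{KL}(\Psi)+\lambda^2/24$. Taking $\lambda=12t$ gives $t^2\le\mathrm{KL}(\Psi)/6$, and hence the first bound.

For the second, $I(U;\hat U)\ge h(U)-\frac12\log\big(2\pi e\,\mathbb E(U-\hat U)^2\big)$ and $h(U)=0$. So $D(\log(1/\gamma))\ge\gamma^2/(2\pi e)$.

**The lower bound in (4).** Add independent Gaussian noise of variance $\gamma^2/(12(1-\gamma^2))$ to $U$. By the Gaussian capacity formula, the sum carries at most $\log(1/\gamma)$ nats about $U$. The best affine predictor of $U$ has mean-squared error $\gamma^2/12$. This predictor is unbounded, so it differs from the conditional mean, whose error is therefore strictly smaller.

**Individual quantiles.** Pinsker's inequality gives $\sup_\tau|\Psi(\tau)-\tau|^2\le\mathrm{KL}(\Psi)/2$. With Proposition 3.1, this bounds $\lim_m\mathbb E\max_i\xi_i^2$.

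Let $h_2$ be the binary entropy. For $\Psi\in\mathcal C_\gamma$, a direct calculation and the data-processing inequality give
$$\operatorname{Var}\Psi(\tau)=\tau(1-\tau)-\mathbb E\big[\Psi(\tau)(1-\Psi(\tau))\big],\qquad h_2(\tau)-\mathbb E\,h_2(\Psi(\tau))\le\log(1/\gamma).$$
If the variance tends to $\tau(1-\tau)$ along a sequence, then $\mathbb E\,h_2(\Psi(\tau))\to0$. So $h_2(\tau)\le\log(1/\gamma)$, which is the stated condition. Conversely, under this condition the CDF of $U$ given $\mathbf 1[U\le\tau]$ lies in $\mathcal C_\gamma$, and has variance $\tau(1-\tau)$ at $\tau$. Theorem 3.2 then applies. ∎

### B.4 Proof of Theorem 4.1

Let $\phi(s)=\cos^2(\pi s/2)\mathbf 1[|s|\le1]$. This is a continuously differentiable density; write $\Phi$ for its CDF. Smooth a law $\nu$ at scale $\ell>0$ by setting
$$u^\nu(z,\ell)=\int\Phi\Big(\frac{z-y}\ell\Big)\,\nu(\mathrm dy).$$
With $\nabla=(\partial_z,\partial_\ell)$ and $c(u)=1-(u-\frac12)^2$, define
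$$\mathcal E_\ell(\nu)=\ell\int_{\mathbb R}\frac{|\nabla u^\nu(z,\ell)|^2}{c(u^\nu(z,\ell))}\,\mathrm dz.$$

**Lemma B.2.** *For all laws $\nu,\tilde\nu$ and all $\ell>0$:*

1. *$0\le\mathcal E_\ell(\nu)\le\frac32$;*
2. *$|\mathcal E_\ell(\nu)-\mathcal E_\ell(\tilde\nu)|\le14\,d_{\rm K}(\nu,\tilde\nu)$;*
3. *if $\tilde\nu$ is the image of $\nu$ under $y\mapsto r+\gamma y$, then $\mathcal E_\ell(\tilde\nu)=\mathcal E_{\ell/\gamma}(\nu)$.*

*Proof.* We have $\ell\nabla u^\nu=\int b((z-y)/\ell)\,\nu(\mathrm dy)$, where $b(s)=\phi(s)(1,-s)$. Since $\phi(s)\le1-s^2$ on $[-1,1]$, we have $\|b\|_\infty\le1$. Also
$$\|b\|_1\le1+\tfrac12\int s^2\phi=\tfrac76-\pi^{-2}\le\tfrac98,\qquad\|b'\|_1\le\int\big(|\phi'|+\phi+|s\phi'|\big)=4.$$
Thus $\ell|\nabla u^\nu|\le1$ and $\int|\nabla u^\nu|\,\mathrm dz\le\frac98$. Since $c\ge\frac34$ on $[0,1]$, part 1 follows.

Integration by parts gives $|u^\nu-u^{\tilde\nu}|\le d_{\rm K}$ and $\ell|\nabla u^\nu-\nabla u^{\tilde\nu}|\le4d_{\rm K}$. The function $1/c$ is $\frac{16}9$-Lipschitz on $[0,1]$. So the difference in part 2 is at most
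$$\big(\tfrac43\cdot4\cdot\tfrac94+\tfrac{16}9\cdot\tfrac98\big)d_{\rm K}=14\,d_{\rm K}.$$
Part 3 follows from $u^{\tilde\nu}(z,\ell)=u^\nu((z-r)/\gamma,\ell/\gamma)$. ∎

Fix a state $x$. Let $\hat\nu=\frac1m\sum_j\delta_{R+\gamma\theta(X',j)}$ be the sampled target, so that $\mathbb E_x\hat\nu=\nu_x$. Write $\hat u=u^{\hat\nu}$, $u=u^{\nu_x}$ and $\Delta=\hat u-u$. The smoothed update variance is
$$S_x(\ell)=\int\mathbb E_x[\Delta(z,\ell)^2]\,\partial_zu(z,\ell)\,\mathrm dz.$$
Its change across scales is controlled by the gap in Jensen's inequality for $\mathcal E_\ell$.

**Lemma B.3.** *For $0<\ell_0<\ell_1$,*
$$S_x(\ell_0)\le S_x(\ell_1)+\int_{\ell_0}^{\ell_1}\big(\mathbb E_x\mathcal E_\ell(\hat\nu)-\mathcal E_\ell(\nu_x)\big)\frac{\mathrm d\ell}\ell.$$

*Proof.* At a fixed $(z,\ell)$, write $p=\nabla u$, $\hat p=\nabla\hat u$, $c=c(u)$ and $\hat c=c(\hat u)$. Then $\mathbb E_x\hat p=p$ and $\mathbb E_x\hat c=c-\mathbb E_x\Delta^2$. Expanding the square shows that
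$$\mathbb E_x\frac{|\hat p|^2}{\hat c}-\frac{|p|^2}c=\mathbb E_x\Big[\hat c\,\Big|\frac{\hat p}{\hat c}-\frac pc\Big|^2+\Delta^2\Big|\frac pc\Big|^2\Big].$$
Any vectors $y,y'\in\mathbb R^2$ satisfy $|y|^2+|y'|^2\ge2|\det(y,y')|$. Since $c,\hat c\le1$, the right-hand side is at least
$$\mathbb E_x\frac{2|\Delta\det(p,\hat p)|}{c\sqrt{\hat c}}\ge\mathbb E_x\big|2\Delta\det(\nabla u,\nabla\Delta)\big|.$$

Next, since $u$ is twice continuously differentiable,
$$2\Delta\det(\nabla u,\nabla\Delta)=\partial_\ell(\Delta^2\partial_zu)-\partial_z(\Delta^2\partial_\ell u).$$
Integrate this over $[-n,n]\times[\ell_0,\ell_1]$, take expectations, and let $n\to\infty$. The last term contributes nothing in the limit, because $|\partial_\ell u|\le\nu_x([z-\ell,z+\ell])/\ell$. The first term on the right contributes $S_x(\ell_1)-S_x(\ell_0)$. Combining this with the preceding bound proves the lemma. ∎

*Proof of Theorem 4.1.* Take $\ell_0=d/4$ and $\ell_1=W/\kappa$, and put $B=\log(\ell_1/\ell_0)\ge\log4$.

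**The coarse scale.** The law $\nu_x$ gives mass at most $2\varepsilon_x$ to the complement of the interval that contains the estimates. Since $\Phi$ is $1$-Lipschitz with values in $[0,1]$,
$$\operatorname{Var}_x\hat u(z,\ell_1)\le\mathbb E_x\Big|\hat u(z,\ell_1)-\Phi\Big(\frac{z-\theta(x,1)}{\ell_1}\Big)\Big|\le\frac W{\ell_1}+2\varepsilon_x.$$
As $\partial_zu$ is a probability density, $S_x(\ell_1)\le\kappa+2\varepsilon_x$.

**The fine scale.** Let $Q(y)=\hat\nu((-\infty,y))$. The function $\operatorname{Var}_xQ=\mathbb E_xQ^2-(\mathbb E_xQ)^2$ is a difference of two monotone functions with values in $[0,1]$. Therefore
$$\frac1m\sum_i\operatorname{Var}_x\xi_i=\int\operatorname{Var}_xQ\,\mathrm d\eta_\theta(x)\le\int\operatorname{Var}_xQ\,\mathrm d\nu_x+2\varepsilon_x.$$
On the other hand,
$$S_x(\ell_0)=\iint\operatorname{Var}_x\hat u(y+\ell_0s,\ell_0)\,\phi(s)\,\mathrm ds\,\nu_x(\mathrm dy).$$
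For $|s|\le1$, both $Q(y)$ and $\hat u(y+\ell_0s,\ell_0)$ lie between the values of the CDF of $\hat\nu$ at $y-d/2$ and at $y+d/2$. Their expected absolute difference is thus at most $\nu_x((y-d/2,y+d/2])\le\kappa+2\varepsilon_x$.

For variables $A,A'$ in $[0,1]$, centring at $\frac12$ shows that $|\operatorname{Var}A-\operatorname{Var}A'|\le2\,\mathbb E|A-A'|$. Hence
$$\frac1m\sum_i\operatorname{Var}_x\xi_i\le S_x(\ell_0)+2\kappa+6\varepsilon_x.$$

**The intermediate scales.** Let $\bar{\mathcal E}(\ell)=\mathbb E\,\mathcal E_\ell(\eta_\theta(X))$, which lies in $[0,\frac32]$. Lemma B.2 gives
$$\mathbb E\,\mathcal E_\ell(\hat\nu)=\mathbb E\,\mathcal E_{\ell/\gamma}(\eta_\theta(X'))\le\bar{\mathcal E}(\ell/\gamma)+\tfrac32\beta,\qquad\mathbb E\,\mathcal E_\ell(\nu_X)\ge\bar{\mathcal E}(\ell)-14\varepsilon.$$
The main terms telescope:
$$\int_{\ell_0}^{\ell_1}\big(\bar{\mathcal E}(\ell/\gamma)-\bar{\mathcal E}(\ell)\big)\frac{\mathrm d\ell}\ell=\int_{\ell_1}^{\ell_1/\gamma}\bar{\mathcal E}(\ell)\frac{\mathrm d\ell}\ell-\int_{\ell_0}^{\ell_0/\gamma}\bar{\mathcal E}(\ell)\frac{\mathrm d\ell}\ell\le\frac32\log\frac1\gamma.$$

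Averaging Lemma B.3 over $X$ and collecting terms, we obtain
$$v_{\rm q}(\theta)\le\tfrac32\log(1/\gamma)+(14\varepsilon+\tfrac32\beta)B+3\kappa+8\varepsilon.$$
Since $8\le6B$, the theorem follows. ∎

### B.5 Proof of Corollary 4.2

**Upper bound.** At a fixed point, the estimates lie in $[0,H]$. Each $\nu_x$ has density at most $L$, so consecutive estimates are at least $1/(mL)$ apart. Apply Theorem 4.1 with $W=H$, $d=1/(mL)$, $\kappa=1/m$, $\beta=0$ and $\varepsilon\le\frac1{2m}$. This gives the first claim.

If $L\ge(9mH)^2$, then $\log(4m^2LH)\le2\log L$. For $\gamma\ge\frac12$ we have $\log(1/\gamma)\le2(1-\gamma)$, and for $\gamma<\frac12$ we use $v_{\rm q}\le\frac14$. This gives the upper bound in the second claim. Since $v\le v_{\rm q}$, it remains to bound $v$ from below.

**The term $(\log L)/m$.** Let $N=\lfloor\log_9(L/H)\rfloor\ge\frac12\log_9L$, and let $a_k=9^kH$. Consider the following MRP on $\{0,\dots,N\}$.

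- State $0$ has a uniform reward on $[-1,1]$. Independently, it moves to $N$ with probability $\frac1{4m}$, and otherwise stays at $0$.
- State $k\ge1$ has a uniform reward on $[-a_k,a_k]$, and moves to $k-1$.

Mapping $[-a_N,a_N]$ onto $[0,1]$ by an increasing affine map gives reward densities at most $a_N\le L$. This does not change the updates at fixed points, so we work in the original units.

At a fixed point, let $M_k=\max_i|\theta(k,i)|$. The probability of leaving state $0$ is below $\frac1{2m}$, so $M_0\le1+\gamma M_0$, that is, $M_0\le a_0$. Since $M_k\le a_k+M_{k-1}$, induction gives $M_{k-1}\le a_k/8$ for all $k\ge1$.

Fix $k\ge1$. Every target is within $a_k/8$ of the reward, so $\theta(k,i)\le\frac58a_k$ whenever $\tau_i\le\frac34$. This covers $\lfloor\frac34m+\frac12\rfloor\ge\frac23m$ of the indices. With probability $\frac18$, the reward is at least $\frac34a_k$. Then all targets are at least $\frac58a_k$, and $\bar\xi\ge\frac12-\frac13=\frac16$.

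Since $\nu_k$ is atomless, $\mathbb E_k\bar\xi=0$, and so $\operatorname{Var}_k\bar\xi\ge\frac1{288}$. The states $k\ge1$ have total stationary probability $N/(4m+N)$. Thus $v$ is at least a universal constant times $\min\{1,(\log L)/m\}$.

**The term $1-\gamma$.** If $m<400H\log(2H)$, then $1-\gamma\le400(\log L)/m$, and the previous example suffices. Otherwise, take a single state with a uniform reward on $[0,1]$, and let $\theta$ be a fixed point.

Let $k=\lceil H\log(2H)\rceil$, so that $\gamma^kH\le\frac12$. The sum $\sum_{t<k}\gamma^tR_t$ has variance at most $H/12$. By Chebyshev's inequality, $\mathcal T^k\eta_\theta$ gives mass at least $\frac{11}{12}$ to an interval of length $3\sqrt H$. By Inequality (6), $\eta_\theta$ gives this interval mass at least $\frac{11}{12}-\frac km\ge\frac12$.

Cut the interval into at most $13\sqrt H$ pieces of length at most $\frac14$. For independent $Z,Z'\sim\eta_\theta$, the Cauchy–Schwarz inequality gives $\mathbb P(|Z-Z'|\le\frac14)\ge1/(52\sqrt H)$.

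As a function of the reward, $\bar\xi(r)=\mathbb P(Z'\le r+\gamma Z)-\frac12$ is non-decreasing. By Lemma A.1, replacing $Z'$ with $R+\gamma Z'$ changes the probability of an interval by at most $1/m$. Hence
$$\bar\xi(\tfrac34)-\bar\xi(\tfrac14)\ge\mathbb P\big(\tfrac14<R+\gamma(Z'-Z)\le\tfrac34\big)-\frac1m\ge\frac1{104\sqrt H}-\frac1m\ge\frac1{208\sqrt H}.$$
The events $R\le\frac14$ and $R\ge\frac34$ each have probability $\frac14$. So $v\ge(1-\gamma)/(16\cdot208^2)$. ∎

### B.6 Proof of Theorem 4.3

**The gain.** Let $\tilde G$ be a copy of $G$ that is independent of it given $X$. At the parameters $\theta_m+Hs$, we have $\mathbb E_x\bar\xi=\frac12-\mathbb P(Z-Z'<s)$. Here $Z$ and $Z'$ are independent, with laws $(\mathcal T\eta_{\theta_m})(x)$ and $\eta_{\theta_m}(x)$. The law of $G-\tilde G$ is symmetric and atomless, so Lemma A.3 gives
$$\lim_{m\to\infty}-\frac1s\,\mathbb E_x\bar\xi=\frac{\mathbb P_x(|G-\tilde G|<s)}{2s}=\int\frac{F_x(z+s)-F_x(z-s)}{2s}\,\mathrm dF_x(z).$$

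Suppose $\eta^\pi(x)$ has a density $f_x$. The integral is at most $\int f_x^2$, by the Cauchy–Schwarz and Young inequalities. Its lower limit as $s\downarrow0$ is at least $\int f_x^2$, by Lebesgue differentiation and Fatou's lemma.

If $\eta^\pi(x)$ has a singular part, the integrand tends to infinity almost everywhere with respect to that part, and so does the integral. In this case we set $\int f_x^2=\infty$. Thus
$$g=\mathbb E\int f_X^2\in(0,\infty].$$

**The efficiency.** If some reward has infinite variance, then $\sigma^2_{\rm TD}=\infty$, and so $\mathrm{Eff}=\infty$. Otherwise, we use the inequality of Hodges and Lehmann (1956): a density $f$ with variance $\sigma^2$ satisfies $\int f^2\ge3/(5\sqrt5\,\sigma)$. By Jensen's inequality and Equation (1),
$$g\ge\frac3{5\sqrt5}\,\mathbb E\big[\operatorname{Var}(G\mid X)^{-1/2}\big]\ge\frac3{5\sqrt5}\cdot\frac{\sqrt{1-\gamma^2}}{\sigma_{\rm TD}}.$$
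Since $v_\infty\le v^*(\gamma)$, the stated bound follows.

**The constants.** Put $y=\gamma^2$, and note that $6/(\pi e)>0.7$. Inequality (4) gives
$$1>\frac{1-y}{12v^*(\gamma)}\ge\max\Big\{\frac{1-y}{\log(1/y)},\ \frac{1-y}{1-0.7y}\Big\}.$$
The first expression in the maximum is increasing, and tends to $1$ as $y\to1$. The second is decreasing, and tends to $1$ as $y\to0$. At $y=0.536$ both exceed $0.742$, and $0.864\times0.742>0.64$. At $y=0.81$ the first exceeds $0.90165$, and $0.864\times0.90165>0.779$. ∎

### B.7 Proof of Proposition 4.4

Each return distribution is Gaussian with variance $\sigma^2/\rho$. By Appendix B.6, $g=\sqrt\rho/(2\sqrt\pi\,\sigma)$.

The variance of $\mathbb E[U\mid Y]$ is the covariance of the ranks of two returns that share their first transition and are otherwise independent. Given $X$, these returns are jointly Gaussian with correlation $\rho$. The expected product of their ranks is the probability that each exceeds its own independent copy. The two differences are Gaussian with correlation $\rho/2$, so this probability is $\frac14+\frac1{2\pi}\arcsin(\rho/2)$. This gives $v_\infty$, and hence $\mathrm{Eff}$.

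At a fixed point of PQTD, the target is Gaussian with variance $\sigma^2$, and the estimates are its quantiles. The calculation of Appendix B.6 gives the gain $1/(2\sqrt\pi\,\sigma)$. By Equation (3), the limiting variance is $1/12$, and the efficiency is $12/(4\pi)=3/\pi$. ∎
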